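# How Much Guidance Can N Steps Carry? Root-Exponential Resistance to Mode Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong guidance can destroy a mode that lies between other modes, and variance-exploding (VE) samplers have been reported to resist this better than variance-preserving (VP) ones. We ask how far this resistance can be pushed. Consider a Gaussian mixture whose target mean is surrounded by the other means. We call the *guidance capacity* of a noise schedule the largest $H$ such that DDPM stays $\chi^2$-close to the exact guided SDE at every strength in $[0,H]$. With $N$ uniform time steps, the capacity is $N^{1+o(1)}$ for VP and VE (SMLD), and $N^{2+o(1)}$ for VE (EDM). We prove that the best schedule has capacity $\exp(\Theta(\sqrt N))$, with no change to the DDPM update. For collinear means, including the standard three-mode example of collapse, we find the sharp exponent: the optimal capacity is $\exp((\pi+o(1))\sqrt N)$, whatever the weights and spacings. At the top of this range the sampler is linearly unstable for almost the entire reverse process, yet its output law is asymptotically exact.

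## 1 Introduction

Guidance improves the alignment of diffusion samples with a condition (Dhariwal and Nichol, 2021; Ho and Salimans, 2022), but a large strength $\eta$ can damage them. A basic example is

$$p_*=\tfrac13\mathcal N(-\mu,I)+\tfrac13\mathcal N(0,I)+\tfrac13\mathcal N(\mu,I).$$

Wu et al. (2024) showed that a discretized VP sampler, guided strongly toward the middle class, splits that class in two.

The paper *Elucidating Guidance in Variance Exploding Diffusion Models: Fast Convergence and Better Diversity*, cited below as [EG], observes that VE samplers keep the middle mode at strengths where VP loses it. It suggests that the VE forward process helps by keeping the means apart, and it leaves a rigorous guarantee open. That comparison involves three particular schedules, which raises an extremal question:

*Among all schedules with $N$ steps, how wide a range of guidance strengths can a surrounded mode survive?*

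### 1.1 OUR CONTRIBUTION

**Same SDE, Different Clocks.** After a known change of variables, guided VP and VE solve the same SDE, so we compare the time grids that they induce. We show that uniform grids give capacity $N^{1+o(1)}$ for both VP and VE (SMLD), and $N^{2+o(1)}$ for VE (EDM). Thus EDM has a provable advantage, while an exploding variance alone does not improve the exponent.

**Optimal Capacity Is Root-Exponential.** For every surrounded class, we give an explicit schedule with $O(\log^2H)$ steps that is accurate for all $\eta\le H$ at once. We prove a matching lower bound over all schedules, monotone or not. For collinear or sufficiently symmetric mixtures, the optimal number of steps is

$$\left(\pi^{-2}+o(1)\right)\log^2H.$$

In comparison, keeping every step linearly stable requires $\Omega(H)$ steps.

## 2 RELATED WORK

**Theory on Discretized Guidance.** The closest work is Wu et al. (2024, Section 6), which discovers the splitting and ties it to the step size. Zhang (2026) studies DDIM for a commuting pair of Gaussians. On a uniform log-noise mesh, avoiding residual amplification there takes a number of steps linear in the guidance weight. That paper then modifies the update, with an error bound that is not uniform in the weight. Cao et al. (2026) prove convergence to the target support for disjoint convex classes, under a mesh condition that may tighten as guidance grows. Chidambaram et al. (2024) describe strong guidance in continuous time for two classes. To our knowledge, earlier work gives neither a superpolynomial guidance range for a surrounded class nor a bound on that range over all schedules.

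**Ideas Used in the Proofs.** The equivalence of noise parametrizations is standard (Kingma et al., 2021; Karras et al., 2022). Geometrically decreasing steps for sharp convex functions go back to Shor and to Goffin (1977). Steps proportional to the remaining time appear in Benton et al. (2024). Our divergence bound uses coupling by change of measure (Arnaudon et al., 2006). Root-exponential rates are familiar from rational approximation of $|x|$. From that subject we borrow the integration of logarithmic factors against $dx/x$ (Newman, 1964) and the tapered clustering of nodes (Trefethen et al., 2021).

## 3 PRELIMINARIES

**Target Distribution.** Let $p_*=\sum_{j\in\mathcal Y}w_j\mathcal N(\mu_j,I_d)$ be a finite mixture with positive weights. Let $y$ be the target label and put $\nu_j=\mu_j-\mu_y$.

**Assumption 3.1 (surrounded class).** The mean $\mu_y$ lies in the interior of the convex hull of the means.

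This assumption is in force throughout. The relative interior is enough if the means are not all equal. Indeed, coordinates orthogonal to all $\nu_j$ are independent of the others and are sampled without discretization error, so we discard them. In particular, collinear means correspond to $d=1$.

**A Common Clock.** Suppose the forward kernel is $\mathcal N(m_tz_0,\sigma_t^2I)$ for $t\in[0,T]$. Define

$$s=\frac{m_t^2}{m_t^2+\sigma_t^2},\qquad u=s\Big(\frac{x}{m_t}-\mu_y\Big),\qquad F_s(u)=\log\sum_jw_je^{\langle\nu_j,u\rangle-s|\nu_j|^2/2}.$$

Then $s=e^{-2t}$ for VP, $s=1/(1+t)$ for VE (SMLD), and $s=1/(1+t^2)$ for VE (EDM). Sampling runs from some $s_0\in(0,1)$ to $s=1$. With exact scores, the guided reverse SDE of [EG] becomes

$$dU_s=-\eta\nabla F_s(U_s)\,ds+dW_s.\tag{1}$$

Appendix A gives the calculation. We fix $s_0$ and a nondegenerate isotropic Gaussian initial law. This covers initialization from $p_T(\cdot|y)$ and from pure noise.

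### 3.1 GUIDED DDPM AND GUIDANCE CAPACITY

A *schedule* is a grid $s_0<s_1<\dots<s_N=1$. Write $h_k=s_k-s_{k-1}$ and $r_k=1-s_k$. The guided DDPM update (Ho et al., 2020), with noise variance $\beta_k=1-s_{k-1}/s_k$, is exactly

$$u_k=u_{k-1}-\eta h_k\nabla F_{s_{k-1}}(u_{k-1})+\sqrt{h_k}\,\xi_k,\qquad \xi_k\overset{\rm iid}{\sim}\mathcal N(0,I).\tag{2}$$

We use this update for all forward processes. Let $P_\eta$ and $\hat P_\eta$ be the laws of $U_1$ and $u_N$, both started from the fixed initial law.

**Definition 3.2.** Fix $\epsilon\in(0,1)$. The *capacity* of a schedule is

$$\sup\{H:\ \chi^2(\hat P_\eta\|P_\eta)\le\epsilon\ \text{ for all }\eta\in[0,H]\}.$$

Let $H_N$ be the supremum of the capacities of schedules with at most $N$ steps.

This models a sampler whose schedule is fixed before the user chooses $\eta$.

**Notation.** The function $F_s$ has a unique minimizer $u_s^*$, and $A_s=\nabla^2F_s(u_s^*)$ is positive definite. Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $A_1$, and put $\kappa=\lambda_+/\lambda_-$. Let $\ell\le d$ be the largest number of distinct eigenvalues of any $A_s$. Put $\varphi(x)=\min(x,x^2)$ and $\bar r=(1-s_0)/2$.

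Positive constants $c,C,\eta_0$ may depend on the mixture, the initial data and other fixed parameters. They never depend on $\eta$, $H$, $N$ or the schedule.

## 4 VP AND VE: SAME SDE, DIFFERENT CAPACITY

### 4.1 THE EXACT SAMPLER KEEPS THE SURROUNDED MODE

The classification confidence of [EG] is $\mathcal P(x,y)=w_ye^{-F_1(x-\mu_y)}$. It is largest at $\mu_y+u_1^*$, and the exact sampler concentrates there.

**Theorem 4.1.** *For $\eta\ge\eta_0$, $s\ge1-\bar r$ and $x\ge0$,*

$$\mathbb P(|U_s-u_s^*|\ge x)\le Ce^{-c\eta\varphi(x)}.$$

In the three-mode example, $u_1^*=0$. Exact guidance therefore narrows the middle mode around its center, under VP as well as VE. Splitting toward the side modes is a discretization effect.

### 4.2 EDM GAINS A SQUARE

Call a schedule *$\delta$-fine up to $H$* if

$$h_k\le\delta\,(r_k+1/H)\qquad\text{for all }k.$$

A condition of this form is necessary even for accuracy in total variation.

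**Theorem 4.2.** *Let $H\ge1$. If $\mathrm{TV}(\hat P_\eta,P_\eta)\le\epsilon$ for all $\eta\le H$, then the schedule is $C$-fine up to $H$. In particular, $H\le C/h_N$ and $H\le e^{CN}$.*

**Theorem 4.3.** *Fix $T$ and take $N$ uniform steps in $t$. The capacity lies between $N^{1-o(1)}$ and $CN$ for VP and VE (SMLD). It lies between $N^{2-o(1)}$ and $CN^2$ for VE (EDM). The same bounds hold with total variation in place of $\chi^2$.*

For the step $0.1$ used in [EG], $h_N$ is about $0.18$ for VP, $0.091$ for SMLD and $0.0099$ for EDM. This ordering is consistent with their observation that VP fails first.

## 5 OPTIMAL SCHEDULES: UNSTABLE PATH, ACCURATE OUTPUT

Define

$$J(\kappa)=-\int_0^2\log\max\{1-x/\kappa,\ x-1\}\,\frac{dx}{x}.$$

Restricting the integral to $(0,1)$ gives $J(\kappa)\ge1/\kappa$. Also,

$$J(1)=\int_0^\infty\log^+\frac1{|1-x|}\,\frac{dx}x=\frac{\pi^2}6+\frac{\pi^2}{12}=\frac{\pi^2}4.\tag{3}$$

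**The Tapered Schedule.** Fix $\omega>0$. For large $H$, put $M=\lceil(\log H)^{1/8}\rceil$, $n_0=M^8$, and

$$\Lambda_n=(1-s_0)\,e^{-\omega(\sqrt n-\sqrt{n_0})},\qquad n\ge n_0.$$

Let $n_1$ be the first $n$ with $\Lambda_n\le1/(M^4H)$.

1. For $n_0<n\le n_1$, *main step* $n$ goes from $1-\Lambda_{n-1}$ to $1-\Lambda_n$.
2. If $n\bmod M^3\in\{1,\dots,M\}$, split main step $n$ into $M$ equal parts. A run of $M$ such main steps is called a *reset*.
3. Finish with one step to $s=1$.

**Theorem 5.1.** *If $\omega<2\sqrt{J(\kappa)}$, the tapered schedule has $(\omega^{-2}+o(1))\log^2H$ steps, and*

$$\sup_{0\le\eta\le H}\chi^2(\hat P_\eta\|P_\eta)\longrightarrow0\qquad(H\to\infty).$$

**Theorem 5.2.** *Every schedule with $\chi^2(\hat P_\eta\|P_\eta)\le\epsilon$ for all $\eta\le H$ satisfies*

$$N\ge\frac{1-o(1)}{\ell\pi^2}\log^2H\qquad(H\to\infty).$$

Inverting these two bounds answers our question.

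**Corollary 5.3.** *For every surrounded class,*

$$2\sqrt{J(\kappa)}\le\liminf_{N\to\infty}\frac{\log H_N}{\sqrt N}\le\limsup_{N\to\infty}\frac{\log H_N}{\sqrt N}\le\pi\sqrt\ell.$$

*If every $A_s$ is a multiple of the identity, then*

$$H_N=\exp\big((\pi+o(1))\sqrt N\big).$$

The sharp formula covers all collinear mixtures with a surrounded target. By symmetry, it also covers a class at the center of a regular polygon or simplex with equal outer weights. The same tapered schedules work for all these mixtures.

**Where $\pi$ Comes From.** The following outline is made rigorous in the appendices. The guidance field is bounded, so an unstable step overshoots by only $O(\eta h_k)$, and slowly decreasing steps remove that overshoot. When the steps become stable, the sample is within $O(1)$ of $u_1^*$. A reset then brings it into the linear region.

It must still contract to the true width $\eta^{-1/2}$, so strength $\eta$ demands $\frac12\log\eta$ units of logarithmic contraction. Integrated against $d\eta/\eta$, the total demand is $\frac14\log^2H$. By (3), one step supplies $\pi^2/4$, whatever its length. Equating supply and demand gives $\log H=\pi\sqrt N$.

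## 6 CONCLUSION

For surrounded Gaussian classes, the time grid governs how much guidance DDPM can carry. Uniform VP and SMLD grids carry a nearly linear range, EDM a nearly quadratic range, and optimal grids a root-exponential range.

**Future work and limitation.** The results are asymptotic for a fixed mixture with identity covariances, exact scores and the stochastic sampler. Our two constants need not agree for anisotropic $A_s$. Theorem 5.2 uses the sensitivity of $\chi^2$ to rare events. In total variation, we prove only that the optimal capacity lies between $\exp((2\sqrt{J(\kappa)}-o(1))\sqrt N)$ and $e^{CN}$.

# APPENDIX

## A THE CALCULATION OF THE GUIDED DYNAMICS

**Derivation of (1).** Given class $j$, the variable $\tilde x=x/m_t$ has law $\mathcal N(\mu_j,I/s)$. Its target-conditional score is $-u$, and the posterior of $y$ is $w_ye^{-F_s(u)}$. The forward process of $\tilde x$ has no drift, and its variance changes by $ds/s^2$. The guided reverse SDE is therefore

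$$d\tilde x=s^{-2}\big(-u-\eta s\nabla F_s(u)\big)\,ds+s^{-1}dW_s.$$

Substituting into $du=(u/s)\,ds+s\,d\tilde x$ gives (1).

**Derivation of (2).** In the variable $X=\sqrt s\,\tilde x$, the guided score is $-X+\sqrt s(\mu_y-\eta\nabla F_s(u))$. DDPM sets

$$X_k=(1-\beta_k)^{-1/2}(X_{k-1}+\beta_k\cdot\text{score})+\sqrt{\beta_k}\,\xi_k.$$

Multiply by $\sqrt{s_k}$, and use $s_k\beta_k=h_k$ and $u=\sqrt sX-s\mu_y$. This gives (2).

**Properties of the potential.** Derivatives of $F_s(u)$ in $(s,u)$ are cumulants of bounded random variables, so each is bounded. Fix $L\ge1$ bounding $|\nabla F_s|$, $\|\nabla^2F_s\|$ and $|\partial_s\nabla F_s|$.

The Hessian is a covariance of the $\nu_j$ under positive weights, so it is positive definite. Assumption 3.1 gives $F_s(u)\ge c|u|-C$. Hence $u_s^*$ exists and is unique, and it is $C^1$ in $s$ by the implicit function theorem. Strong convexity on compact sets and monotonicity along rays give a constant $c_0>0$ with

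$$\langle e,\nabla F_s(u_s^*+e)\rangle\ge c_0\varphi(|e|).\tag{4}$$

Put $a_k=\eta h_k$ and $e_k=u_k-u^*_{s_k}$. Then

$$e_k=\Psi_k(e_{k-1})+\Delta_k+\sqrt{h_k}\,\xi_k,\qquad \Psi_k(e)=e-a_k\nabla F_{s_{k-1}}(u^*_{s_{k-1}}+e),\tag{5}$$

where $\Delta_k$ is deterministic and $|\Delta_k|\le Ch_k$. We have $\Psi_k(e)=(I-a_k\bar A)e$, where $\bar A$ is the Hessian averaged along a segment. This gives two contraction estimates.

*Short steps.* For every $R$ there is $c_R>0$ such that

$$|\Psi_k(e)|\le(1-c_Ra_k)|e|\qquad\text{if }|e|\le R,\ a_k\le1/L.\tag{6}$$

*Steps up to the stability threshold.* Fix $\gamma\in(0,1/10)$. By continuity, there is $R_\gamma>0$ such that the spectrum of $\bar A$ lies in $[(1-\gamma)\lambda_-,(1+\gamma)\lambda_+]$ whenever $|e|\le R_\gamma$ and $r_{k-1}\le R_\gamma$. In that case

$$|\Psi_k(e)|\le\rho_\gamma(a_k\lambda_+)|e|,\qquad \rho_\gamma(x)=\max\Big\{\gamma,\ 1-\frac{(1-\gamma)x}\kappa,\ (1+\gamma)x-1\Big\}.\tag{7}$$

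On $[0,2-4\gamma]$ we have $\rho_\gamma(x)\le1-c_\gamma x$ for some $c_\gamma>0$.

## B LOCALIZATION GUARANTEES

**Proof of Theorem 4.1.** Let $e=U_s-u_s^*$ and $V=\sqrt{1+|e|^2}-1$, so that $V\ge\varphi(|e|)/3$. Put $p=|\nabla V|^2=|e|^2/(1+|e|^2)$. By (4), $\langle\nabla V,\nabla F_s\rangle\ge c_0p$.

Let $\Phi=e^{\beta V}$, where $\beta=c_1\eta$ and $c_1\le c_0$ is a small constant. By Itô's formula, the drift of $\Phi$ is at most

$$\beta\Phi\,(C-c_0\eta p/2).\tag{8}$$

The drift in (1) is bounded, so all expectations below are finite. We use (8) twice, with $\eta$ large.

First, separating $|e|\ge1$ from $|e|<1$ bounds (8) by $-c_0\beta\eta\Phi/8+e^{2\beta}$. Initially $\mathbb E\Phi\le e^{C\beta(1+\beta)}$. If $c_1$ is small enough, Gronwall's inequality gives $\mathbb E\Phi\le2e^{2\beta}$ at time $s_0+\bar r/2$.

Second, (8) is at most $-(4/\bar r)\beta\Phi$ unless $p\le C/\eta$, and in that case $\Phi\le C$. So (8) is always at most $-(4/\bar r)\beta\Phi+C\beta$. Gronwall's inequality now gives $\mathbb E\Phi\le C$ for $s\ge s_0+\bar r=1-\bar r$. Markov's inequality finishes the proof. ∎

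The next lemma needs no stability condition.

**Lemma B.1.** *There is $c_2>0$ with the following property. Put $g_k=\max_{1\le j\le k}\{h_j-c_2(s_k-s_j)\}$. For every schedule, $\eta\ge\eta_0$, $r_k\le\bar r$ and $x\ge0$,*

$$\mathbb P\big(|e_k|\ge C(1+\eta g_k)+x\big)\le(N+1)e^{-c\eta x}.$$

**Proof.** Let $\beta=c_1\eta$, with $c_1\le c_0/4$ small. By (5) and Lemma F.1(a),

$$\mathbb E[e^{\beta|e_k|}\mid e_{k-1}=e]\le\exp\Big(\beta\Big[\sqrt{|\Psi_k(e)|^2+dh_k}+Ch_k+\tfrac12c_1a_k\Big]\Big).$$

Suppose $|e|\ge C_1(1+a_k)$, with $C_1$ large. Then (4) gives

$$|\Psi_k(e)|^2+dh_k\le|e|^2-2c_0a_k|e|+L^2a_k^2+dh_k\le(|e|-c_0a_k/2)^2.$$

Since $h_k=a_k/\eta$, the square bracket is then at most $|e|-c_0a_k/4$ for large $\eta$. For all other $e$, it is at most $C_2(1+a_k)$. Hence $Z_k=\mathbb Ee^{\beta|e_k|}$ satisfies

$$Z_k\le e^{-\beta c_0a_k/4}Z_{k-1}+e^{C_2\beta(1+a_k)}.$$

Take $c_2=c_0/(4C_2)$ and iterate:

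$$Z_k\le Z_0e^{-\beta c_0\eta\bar r/4}+Ne^{C_2\beta(1+\eta g_k)}.$$

Because $Z_0\le e^{C\beta(1+\beta)}$, the first term is at most $1$ for small $c_1$ and large $\eta$. Apply Markov's inequality. ∎

**Lemma B.2.** *Fix $R,c_3>0$. Suppose that for $k_0<k\le k_1$ we have $|\Psi_k(e)|\le\rho_k|e|$ on $|e|\le R$, where $0\le\rho_k\le1-c_3a_k$. Then for $\eta\ge1$ and $x\ge0$,*

$$\mathbb P\Big(|e_{k_1}|>\frac R2\prod_{k_0<k\le k_1}\rho_k+x\Big)\le\mathbb P(|e_{k_0}|>R/2)+Ce^{-c\eta x^2}+CNe^{-c\eta}.$$

**Proof.** Let $X_k=|e_k|$ if $|e_{k_0}|\le R/2$ and $|e_j|\le R$ for all $k_0\le j<k$. Otherwise let $X_k=0$. Define

$$z_k=\rho_kz_{k-1}+\sqrt{h_k}\,\xi_k,\qquad \bar\Delta_k=\rho_k\bar\Delta_{k-1}+|\Delta_k|,$$

where $z_{k_0}$ is a fixed vector of length $R/2$ and $\bar\Delta_{k_0}=0$.

We claim that $X_k$ is stochastically dominated by $|z_k|+\bar\Delta_k$. This holds at $k_0$. For a unit vector $\mathbf n$, put $Q(t,x)=\mathbb P(|t\mathbf n+\sqrt{h_k}\xi_k|>x)$. This is nondecreasing in $t\ge0$ by Lemma F.1(b). Also $Q(t+b,x+b)\le Q(t,x)$ for $b\ge0$. By induction, for $x\ge0$,

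$$\mathbb P(X_k>x+\bar\Delta_k)\le\mathbb EQ(\rho_kX_{k-1},\,x+\rho_k\bar\Delta_{k-1})\le\mathbb EQ(\rho_k|z_{k-1}|,x)=\mathbb P(|z_k|>x).$$

This proves the claim.

Since $h_k\le(1-\rho_k)/(c_3\eta)$, both $\bar\Delta_k$ and the coordinate variance of the Gaussian $z_k$ are at most $C/\eta$. Consequently,

$$\mathbb P\Big(X_k>\frac R2\prod_{k_0<j\le k}\rho_j+x\Big)\le Ce^{-c\eta x^2}.$$

Taking $x=R/2$ and summing over $k$ bounds the probability of starting within $R/2$ and then leaving the ball of radius $R$ by $CNe^{-c\eta}$. Outside this event and $\{|e_{k_0}|>R/2\}$, we have $X_{k_1}=|e_{k_1}|$. ∎

## C FROM LOCALIZATION TO $\chi^2$ ACCURACY

In this section we consider a sequence of schedules and strengths $\eta$, with a parameter $K\to\infty$, such that

$$\text{the schedule is $\delta$-fine up to }\max(\eta,1),\qquad\delta=K^{-4},\qquad N\le K^C.\tag{9}$$

All inequalities are for sufficiently large $K$.

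Suppose $\eta\ge K^{3/2}$, so that $N\le\eta^C$. Let $k_-$ be the first index with $r_k\le\bar r$, and $k_+$ the first with $r_k\le K/\eta$. For $k\le k_+$, fineness gives $h_k\le2\delta r_{k-1}$. Therefore

$$r_k\ge r_{k-1}/2,\qquad h_k\le4\delta r_k\qquad(k\le k_+).\tag{10}$$

In particular, $r_{k_-}\ge\bar r/2$, $r_{k_+}\ge K/(2\eta)$, and $k_-<k_+$. Since $\delta\le c_2$, fineness also gives

$$\eta g_k\le\delta(\eta r_k+1)\ \text{ for all }k,\qquad\sum_{k>k_+}a_k^2\le\delta(K+1)K\le2K^{-2}.\tag{11}$$

**Proposition C.1.** *Assume (9). Assume also that, whenever $\eta\ge K^{3/2}$,*

$$\mathbb P(|e_k|\ge x)\le Ce^{-c\eta x^2}\qquad\text{for }k\ge k_+\text{ and }0\le x\le1.\tag{T}$$

*Then $\chi^2(\hat P_\eta\|P_\eta)\to0$.*

**Proof.** We add a drift $v$ to (1) so that the resulting process $Y$ ends exactly at $u_N$. By Lemma F.2, it suffices to show that $\mathbb E\exp(3\int|v|^2)\to1$.

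**Step 1: the interpolation.** Realize $\sqrt{h_k}\xi_k$ as the increments of $W$. On $[s_{k-1},s_k]$, define

$$\hat U_s=u_{k-1}-\eta(s-s_{k-1})\nabla F_{s_{k-1}}(u_{k-1})+W_s-W_{s_{k-1}},$$

$$f_s=\eta\big(\nabla F_s(\hat U_s)-\nabla F_{s_{k-1}}(u_{k-1})\big),\qquad\zeta_k=h_k^{-1}\sup_{s_{k-1}\le s\le s_k}|W_s-W_{s_{k-1}}|^2.$$

Then $\hat U$ solves (1) with the added drift $f$. The $\zeta_k$ are i.i.d. and have a finite exponential moment. Since $|\nabla F_{s_{k-1}}(u_{k-1})|\le L\min(1,|e_{k-1}|)$,

$$\int_{s_{k-1}}^{s_k}|f_s|^2ds\le Ca_k^2\big(1+\zeta_k+a_k\eta\min(1,|e_{k-1}|^2)\big).\tag{12}$$

If $\eta<K^{3/2}$, take $Y=\hat U$ and $v=f$. Since $h_k\le2\delta$, both $\sum_ka_k^2$ and each $a_k\eta$ are at most $2/K$. Hence $\|\int|v|^2\|_{\psi_1}\to0$, which suffices by Lemma F.1(c). From now on, assume $\eta\ge K^{3/2}$.

**Step 2: the control.** Let $U$ solve (1) from $u_0$ with the same $W$, and put $\theta=K^{-1/2}$. Let $\tau$ be the first $k\in[k_-,k_+]$ with

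$$|U_{s_k}-u_k|>\theta\eta r_k.$$

Let $G$ be the event that no such index exists, and set $\tau=k_+$ on $G$.

Take $v=0$ and $Y=U$ until time $s_\tau$. Afterwards, use the feedback

$$v=-2D/r,\qquad D=Y-\hat U,\qquad r=1-s.$$

The noise cancels in $D$, and $|\dot D-v|\le2L\eta$. Thus $|D|\le2L\eta$ throughout. After $s_\tau$, the ratio $w=|D|/r$ satisfies $\dot w\le(2L\eta-w)/r$, so $w\le2L\eta/r_{k_+}$. It follows that $v$ is bounded and $Y_1=u_N$.

**Step 3: the cost of the control.** On step $k$, put

$$\mathcal E=-\eta\langle D,\nabla F_s(Y)-\nabla F_{s_{k-1}}(u_{k-1})\rangle.$$

Monotonicity of $\nabla F_s$ between $Y$ and $\hat U$ gives $\mathcal E\le|D||f|$. Monotonicity between $Y$ and $u_{k-1}$ gives

$$\mathcal E\le2L\eta|\hat U_s-u_{k-1}|+L\eta h_k|D|\le C(\eta^2h_k+\zeta_k).\tag{13}$$

After $s_\tau$,

$$\frac d{ds}\frac{|D|^2}r=-\frac{3|D|^2}{r^2}+\frac{2\mathcal E}r.$$

Integrate this identity. Use (13) before $s_{k_+}$, and $2\mathcal E/r\le|D|^2/r^2+|f|^2$ afterwards. With

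$$X_1=\int_{s_{k_+}}^1|f|^2,\qquad\Xi=\sum_{k\le k_+}\frac{h_k}{r_k}\zeta_k,$$

and using (10), we obtain

$$\int|v|^2\le C\Big(\frac{|D_{s_\tau}|^2}{r_\tau}+\mathbf 1_{G^c}(\delta\eta^2r_\tau+\Xi)+X_1\Big).$$

We bound the first term on $G^c$. If $\tau>k_-$, then

$$|D_{s_\tau}|\le\theta\eta r_{\tau-1}+2La_\tau\le C\theta\eta r_\tau.$$

If $\tau=k_-$, then $r_\tau\ge\bar r/2$, and integrating $\frac d{ds}|D|^2=2\mathcal E$ with (13) gives $|D_{s_\tau}|^2\le C(\delta\eta^2+\Xi)$. Since $\delta\le\theta^2$, in all cases $\int|v|^2\le C(X_1+X_2+X_3)$, where

$$X_2=\mathbf 1_G\frac{|U_{s_{k_+}}-u_{k_+}|^2}{r_{k_+}},\qquad X_3=\mathbf 1_{G^c}(\theta^2\eta^2r_\tau+\Xi).$$

**Step 4: exponential moments.** By Hölder's inequality, it remains to show $\mathbb Ee^{BX_i}\to1$ for each $i$ and each fixed $B>0$.

*The term $X_1$.* By (T), $\eta\min(1,|e_k|^2)$ has bounded $\psi_1$ norm for $k\ge k_+$. So (11) and (12) give $\|X_1\|_{\psi_1}\le CK^{-2}$.

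*The term $X_2$.* We have $\mathbb P(|e_{k_+}|\ge x)\le Ce^{-c\eta\varphi(x)}$ for all $x$. For bounded $x$ this follows from (T), and for large $x$ from Lemma B.1, (11) and $N\le\eta^C$. Together with Theorem 4.1, this shows that $\eta\varphi(|U_{s_{k_+}}-u_{k_+}|)$ has bounded $\psi_1$ norm. The definition of $G$ and the bound $r_{k_+}\ge K/(2\eta)$ give

$$X_2\le2\theta\eta\,\varphi(|U_{s_{k_+}}-u_{k_+}|).$$

Hence $\|X_2\|_{\psi_1}\le C\theta\to0$.

*The term $X_3$.* For $k\in[k_-,k_+]$, we have $\theta\eta r_k\ge\sqrt K/2$, and (11) gives $1+\eta g_k=o(\theta\eta r_k)$ uniformly. Theorem 4.1 and Lemma B.1 therefore yield

$$\mathbb P(G^c,\ \tau=k)\le CNe^{-c\theta\eta^2r_k}.$$

By (10), the weights in $\Xi$ are at most $4\delta$ and sum to at most $2\log\eta$. Independence gives $\mathbb Ee^{2B\Xi}\le\eta^{CB}$. By Cauchy–Schwarz,

$$\mathbb Ee^{BX_3}-1\le\sum_{k=k_-}^{k_+}e^{B\theta^2\eta^2r_k}\Big(CN\eta^{CB}e^{-c\theta\eta^2r_k}\Big)^{1/2}.$$

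This tends to zero because $\theta\to0$, $\theta\eta^2r_k\ge\eta$ and $N\le\eta^C$. ∎

**Lemma C.2.** *Under (9), condition (T) holds when $K^{3/2}\le\eta\le e^{K^3}$.*

**Proof.** Let $k_0$ be the first index with $r_k\le r^\circ:=\min\{\bar r,K^4/(2L\eta)\}$. By (10), $r_{k_0}\ge r^\circ/2$. Every later step has $a_k\le1/L$, and $\eta g_{k_0}\le1$ by (11). Lemma B.1 gives a constant $R$ with

$$\mathbb P(|e_{k_0}|>R/2)\le CNe^{-c\eta}.$$

For $k\ge k_+$,

$$\sum_{k_0<j\le k}a_j\ge\eta r^\circ/2-K\ge c\min(\eta,K^4).$$

The ratio of the right side to $\log\eta$ tends to infinity. So the factors in (6) have product at most $\eta^{-1/2}$. Lemma B.2 and $N\le\eta^C$ give (T). ∎

## D RESULTS FOR VP AND VE GRIDS

**Proof of Theorem 4.2.** Fix $k$ and choose $\eta=1/(2L(r_k+1/H))\le H$. We must show $\eta h_k\le C$. This is immediate if $\eta$ is bounded, so let $\eta$ be large.

The density of $e_k$ is at most $(2\pi h_k)^{-d/2}$. Since $\sum_{j>k}La_j\le1/2$, each later $\Psi_j$ is a diffeomorphism with Jacobian determinant at least $(1-La_j)^d$. Adding independent noise does not increase the supremum of a density. So the density of $e_N$ is at most $2^d(2\pi h_k)^{-d/2}$.

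By Theorem 4.1, $P_\eta$ gives mass at least $(1+\epsilon)/2$ to a ball of radius $C\eta^{-1/2}$. Therefore

$$(1-\epsilon)/2\le C(\eta h_k)^{-d/2},$$

which proves fineness.

Taking $k=N$ gives $H\le C/h_N$. Iterating $r_{k-1}+1/H\le(1+C)(r_k+1/H)$ gives $H\le e^{CN}$. ∎

**Proof of Theorem 4.3.** We have $h_N\asymp N^{-1}$ for VP and SMLD, and $h_N\asymp N^{-2}$ for EDM. The upper bounds follow from Theorem 4.2 and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

Fix $\gamma\in(0,1)$. For VP and SMLD, $h_k\le C/N$, so the grid is $CN^{-\gamma}$-fine up to $H=N^{1-\gamma}$. For EDM,

$$h_k\le C(\sqrt{r_k}/N+N^{-2}),\qquad \sqrt{r_k}\le\sqrt H\,(r_k+1/H).$$

So that grid is $CN^{-\gamma/2}$-fine up to $H=N^{2-\gamma}$.

In each case (9) holds for every sequence of strengths $\eta\le H$, with $K$ of the order of a positive power of $N$. Also $H\le e^{K^3}$. Lemma C.2 and Proposition C.1 give $\chi^2\to0$ along every such sequence, hence uniformly over $\eta\le H$. ∎

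## E OPTIMAL CAPACITY GUARANTEE

### E.1 PROOF OF THEOREM 5.1

**Step 1: size and fineness.** We have $\omega\sqrt{n_1}=\log H+O(M^4)$ and $M^4=O(\sqrt{\log H})$. Splitting multiplies the number of steps by $1+O(1/M)$. This proves the stated count.

Let $b_n=\Lambda_{n-1}-\Lambda_n$. It is a constant multiple of $\int_{n-1}^nt^{-1/2}e^{-\omega\sqrt t}\,dt$. Hence, uniformly over $n>n_0$,

$$\frac{b_n}{\Lambda_n}=(1+o(1))\frac\omega{2\sqrt n},\qquad\log\frac{b_n}{b_{n+1}}=(1+o(1))\frac\omega{2\sqrt n}.\tag{14}$$

The last step has length at most $M^{-4}/H$. So the schedule is $CM^{-4}$-fine up to $H$, and (9) holds with $K\asymp M$.

By Proposition C.1 and Lemma C.2, it remains to verify (T) for $e^{K^3}\le\eta\le H$. As $\gamma\downarrow0$, monotone convergence gives

$$J_\gamma:=-\int_\gamma^{2-5\gamma}\log\rho_\gamma(x)\,\frac{dx}x\longrightarrow J(\kappa).$$

Fix $\gamma\in(0,1/10)$ with $\omega^2<4J_\gamma$.

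**Step 2: where stability begins.** Put $x_n=\eta\lambda_+b_n$. This sequence decreases with consecutive ratios $1+O(M^{-4})$. Its first term tends to infinity and its last term tends to zero.

Consider the indices with $\gamma\le x_n\le2$. By (14), they satisfy $\eta\Lambda_n\asymp\sqrt n$, that is,

$$\omega(\sqrt n-M^4)+\tfrac12\log n=\log\eta+O(1).$$

Uniformly over these indices, it follows that

$$\omega\sqrt n\ge(1-o(1))\log\eta,\qquad\frac K\eta<\Lambda_n\le\frac{C(M^4+\log\eta)}\eta\to0.\tag{15}$$

**Step 3: entering the linear region.** Let $n_*$ be the first index with $x_n\le2-4\gamma$. Take the first reset that begins after main step $n_*$. It ends by main step $n_*+2M^3$. Thus $x_n=2-4\gamma-O(1/M)>2-5\gamma$ throughout this reset.

Let $k_0$ be the grid index at its start, which is the end of some main step $n$. For $n_0<i\le n$, (14) gives

$$b_i-b_n=\sum_{i<j\le n}(b_{j-1}-b_j)\le c_2\sum_{i<j\le n}b_j.$$

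Hence $g_{k_0}\le b_n\le C/\eta$. Lemma B.1 gives a constant $R$ with $\mathbb P(|e_{k_0}|>R/2)\le CNe^{-c\eta}$.

Within the reset, $a_k\le2/(\lambda_+M)\le1/L$, while $\sum a_k\ge M/\lambda_+\to\infty$. Apply Lemma B.2 with (6) and $x=R_\gamma/4$. At the final index $k_1$ of the reset,

$$\mathbb P(|e_{k_1}|>R_\gamma/2)\le CNe^{-c\eta}.$$

**Step 4: the sharp contraction.** Every step after $k_1$ has $a_k\lambda_+\le2-4\gamma$ and, by (15), $r_{k-1}\le R_\gamma$. So Lemma B.2 applies from $k_1$ with radius $R_\gamma$ and the factors (7), all of which are at most one.

Let $\mathcal I$ be the set of unsplit main steps with $\gamma\le x_n\le2-5\gamma$. They occur after $k_1$ and, by (15), before $k_+$. We claim that

$$\sum_{n\in\mathcal I}-\log\rho_\gamma(x_n)\,\log\frac{x_n}{x_{n+1}}\longrightarrow J_\gamma.$$

With the split indices included, this is a Riemann sum for a bounded continuous integrand in the variable $\log x$. Its indices form an interval of length at least $cM^4$, on which the mesh sizes are comparable by (14). The split indices make up an $O(M^{-2})$ fraction of that interval, which proves the claim.

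By (14) and (15), each mesh size is at most $(1+o(1))\omega^2/(2\log\eta)$. Consequently,

$$\sum_{n\in\mathcal I}-\log\rho_\gamma(x_n)\ge\Big(\frac{2J_\gamma}{\omega^2}-o(1)\Big)\log\eta\ge\frac12\log\eta.$$

The product of the contraction factors from $k_1$ to any $k\ge k_+$ is therefore at most $\eta^{-1/2}$. Lemma B.2 and $N\le\eta^C$ give (T). ∎

### E.2 PROOF OF THEOREM 5.2

Put $\Gamma=\log H$. We may assume $N\le\Gamma^2$, since otherwise there is nothing to prove. Fix $\gamma\in(0,1/4)$ and let $H$ be large. Define

$$q_k(\eta)=\min_{\lambda\in\operatorname{spec}A_{s_{k-1}}}|1-\eta h_k\lambda|,\qquad S(\eta)=\sum_{k=1}^N\log^+\frac1{q_k(\eta)}.$$

By (3) and the scale invariance of $d\eta/\eta$,

$$\int_0^\infty S(\eta)\,\frac{d\eta}\eta\le\frac{\ell\pi^2}4N.\tag{16}$$

Call $\eta$ *exceptional* if some $q_k(\eta)<\Gamma^{-3}$. The exceptional set has $d\eta/\eta$ measure at most $3\ell N\Gamma^{-3}\le3\ell/\Gamma$. We show that every other $\eta\in[H^\gamma,H]$ satisfies

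$$S(\eta)\ge(\tfrac12-2\gamma)\log\eta.\tag{17}$$

**Step 1: an orbit that contracts little.** Put $B_k=I-a_kA_{s_{k-1}}$, so that $\|B_k^{-1}\|=1/q_k$. The eigenvalues of $A_s$ are bounded below. Hence $q_k\ge ca_k$ when $a_k$ exceeds a constant, and in all cases $a_k/q_k\le C\Gamma^3$.

Taylor's theorem gives $|\Psi_k(e)-B_ke|\le Ca_k|e|^2$. For $|e|\le t\le\Gamma^{-6}$, it follows that

$$|B_k^{-1}(\Psi_k(e)-B_ke)|\le C_3\Gamma^{-3}t.$$

If $|p|\le q_k(1-C_3\Gamma^{-3})t$, the map $e\mapsto B_k^{-1}(p-\Psi_k(e)+B_ke)$ sends the closed ball of radius $t$ into itself. By Brouwer's theorem, $p$ has a $\Psi_k$-preimage in that ball.

Set $t_0=\Gamma^{-6}$ and $t_k=\min(1,q_k)(1-C_3\Gamma^{-3})t_{k-1}$. Start from any $z_N$ of length $t_N$ and take successive preimages. This gives an orbit $z_k=\Psi_k(z_{k-1})$ with

$$|z_0|\le1,\qquad|z_N|\ge\tfrac12\Gamma^{-6}e^{-S(\eta)}.$$

**Step 2: the sampler can follow this orbit.** Let $\varepsilon_0=\eta^{-2N-1}$. Consider the independent events

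$$|e_0-z_0|\le\varepsilon_0,\qquad|\Delta_k+\sqrt{h_k}\xi_k|\le\varepsilon_0\quad(1\le k\le N).$$

Each has probability at least $c\varepsilon_0^d$, because $|z_0|\le1$, $h_k\le1$ and $|\Delta_k|/\sqrt{h_k}\le C$. Their intersection has probability at least $e^{-C\Gamma^5}$.

Each $\Psi_k$ is $(\eta^2/2)$-Lipschitz for large $\eta$. On the intersection, induction in (5) therefore gives $|e_N-z_N|\le\eta^{2N}\varepsilon_0=1/\eta$.

**Step 3: comparison with the exact law.** Suppose (17) fails, and let

$$\mathcal A=\{u:|u-u_1^*|\ge\eta^{-1/2+\gamma}\}.$$

Then $|z_N|\ge2\eta^{-1/2+\gamma}$, so $\hat P_\eta(\mathcal A)\ge e^{-C\Gamma^5}$. Cauchy–Schwarz and Theorem 4.1 give

$$e^{-2C\Gamma^5}\le\hat P_\eta(\mathcal A)^2\le(1+\epsilon)P_\eta(\mathcal A)\le Ce^{-c\eta^{2\gamma}}.$$

This is impossible for large $H$, because $\eta^{2\gamma}\ge e^{2\gamma^2\Gamma}$. Thus (17) holds.

Integrate (17) over the nonexceptional part of $[H^\gamma,H]$ and use (16):

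$$\frac{\ell\pi^2}4N\ge\Big(\frac12-2\gamma\Big)\Big(\frac{1-\gamma^2}2\Gamma^2-3\ell\Big).$$

Let $H\to\infty$ and then $\gamma\downarrow0$. ∎

## F USEFUL LEMMAS

**Lemma F.1 (standard facts).** *Let $\xi\sim\mathcal N(0,I_d)$, $m\in\mathbb R^d$ and $h,\beta>0$.*

*(a) Gaussian concentration gives*

$$\mathbb Ee^{\beta|m+\sqrt h\xi|}\le\exp\big(\beta\sqrt{|m|^2+dh}+\beta^2h/2\big).$$

*(b) The law of $|m+\sqrt h\xi|$ depends on $m$ only through $|m|$, and is stochastically increasing in $|m|$.*

*(c) The quantity $\|X\|_{\psi_1}=\inf\{t>0:\mathbb Ee^{|X|/t}\le2\}$ is a norm. A tail bound $\mathbb P(|X|\ge x)\le Ce^{-cx}$ bounds it in terms of $c$ and $C$. If $0\le B\|X\|_{\psi_1}\le1$, Jensen's inequality gives $\mathbb Ee^{B|X|}\le2^{B\|X\|_{\psi_1}}$.*

**Lemma F.2 (change of measure).** *Let $v$ be bounded and progressively measurable. Suppose that*

$$dY=(-\eta\nabla F_s(Y)+v)\,ds+dW,$$

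*with $Y_{s_0}=u_0$ and $Y_1=u_N$. Then*

$$1+\chi^2(\hat P_\eta\|P_\eta)\le\Big(\mathbb Ee^{3\int|v|^2}\Big)^{1/2}.$$

**Proof.** Let $Z=\exp(-\int\langle v,dW\rangle-\frac12\int|v|^2)$. By Girsanov's theorem, $Y$ solves (1) under $Z\,d\mathbb P$, with the same initial law. The data processing inequality gives $1+\chi^2\le\mathbb EZ^{-1}$. Write

$$Z^{-1}=e^{\int\langle v,dW\rangle-\int|v|^2}\,e^{\frac32\int|v|^2}.$$

The square of the first factor has expectation one, so Cauchy–Schwarz proves the claim. ∎
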